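# Worst-Case Scaling Laws for Denoising Images That Obey an Area Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned denoisers improve only slowly once the training set is moderately large. We ask how fast the error floor can be approached when images have local, but otherwise arbitrary, structure. We consider Gaussian denoising of stationary two-dimensional images with bounded pixels that obey an area law: the mutual information between a region and its complement is at most $\tau$ times the perimeter. This covers all finite-range Markov random fields with finitely many gray levels, at any interaction strength. For $N$ training patches of side $L$ and a class of $e^K$ models containing the truth, let $\varepsilon=\tau/L+K/(NL^2)$. Averaged over the noise level, an excess risk of order $\varepsilon$ is achievable. At any given noise level, we prove that order $\tau/\log^{3/4}(1/\varepsilon)$ is achievable. In the worst case this is optimal up to a power of $\log\log(1/\varepsilon)$, provided that $\tau$ exceeds a constant and $\log K\le\log^{3/2}(1/\varepsilon)$. For Markov fields of range $r$ with three gray levels, the receptive field needed for a fixed small excess risk is $\exp(\Theta(r^{4/3}))$ in the worst case.

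## 1 Introduction

The error of a learned denoiser has three sources. The noise causes an error floor that no method can remove. The denoiser sees only a finite patch of the image. And the image distribution is known only through a finite training set.

Klug and Heckel [KH22] measured how neural networks for image reconstruction scale with the training set size, and found that an initial power law flattens early. They also found that large training patches outperform a larger number of small ones, and they asked whether the data requirement depends on the noise level. Their theory treats a linear estimator for signals in a subspace, where the floor is known. For images with nonlinear structure, it is open how large the patches and the training set must be to come close to the floor.

In this work, we answer this question in the worst case over a broad class of stationary image distributions. We assume only that pixels are bounded and that the information a region shares with its surroundings is at most $\tau$ times its perimeter. We do not assume that correlations decay. Our contributions are the following.

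- **A guarantee at every noise level.** With $N$ noisy training patches of side $L$ and a class of $e^K$ models containing the truth, the excess risk over the floor is $O(\tau/\log^{3/4}(1/\varepsilon))$, where $\varepsilon=\tau/L+K/(NL^2)$.

- **The exponent $3/4$ is optimal.** For $\tau$ above a constant and $\log K\le \log^{3/2}(1/\varepsilon)$, no learner does better in the worst case, up to a doubly logarithmic factor, even with clean training data. Thus the worst-case scaling law is not a power law, although a power law holds on average over the noise level.

- **The worst-case receptive field for Markov images.** For interaction range $r$, a fixed number of gray levels, and a fixed accuracy, a receptive field of side $\exp(O(r^{4/3}))$ suffices. For some fields with three gray levels, side $\exp(cr^{4/3})$ does not.

- **A modulus of continuity for the error floor.** The upper bounds rest on an inequality that limits how abruptly the floor can change with the noise level. Its proof is the main technical contribution.

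## 2 Related work

**Data requirements and limits of denoising.** Finite-sample bounds for subspace denoising are given in [KH22] and, for self-supervised training, in [KAH23]. Levin et al. [LNDF12] estimate the best error for small patches of natural images and extrapolate a fitted power law to infinite patch size. Estimators based on local patches have been used to model trained convolutional networks [NDPW26] and to relate patch size to training set size [HKG26]. Universal denoisers attain the floor for stationary sources asymptotically [WOSVW05], but without a rate relative to the floor. We are not aware of earlier rates at a given noise level for general Markov fields.

**Disorder in two dimensions.** The posterior of a denoising problem is a spin system in a random field. Imry and Ma [IM75] predicted, and Aizenman and Wehr [AW90] proved, that random fields round first-order transitions in two dimensions. For general spin systems, Dario, Harel and Peled [DHP24] bound the influence of the boundary on spatial averages by $(\log\log L)^{-1/4}$. For the Ising model at zero temperature in a field of small strength $\theta$, Ding and Wirth [DW23] show that the correlation length is $\exp(\Theta(\theta^{-4/3}))$.

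Their exponent and ours both come from planar matching [Sho86, LS89]. We borrow the multiscale random curve from that literature, and our lower bound uses a theorem of [DW23]. What is new is an argument that gives this exponent under an area law alone, without the monotonicity of the Ising model.

**Information and estimation.** We use the identities of [GSV05, Ver10] and the progressive mixture estimator [YB99]. The noise-averaged bound below is a direct combination of these. Lemma 2 is a variant of the convexity arguments for overlap concentration, as in [BM19]. The lower bound uses a two-dimensional random trellis code that is decodable from a known boundary, an idea familiar from spatial coupling [KRU11].

## 3 Problem setup

Logarithms are natural, and $c,C$ denote positive numerical constants that may change from line to line.

**Images and the error floor.** An image $x=(x_v)_{v\in\mathbb Z^2}$ has pixels in $[0,1]$ and a translation-invariant distribution $P$. We observe $y=x+\sigma z$, where $z$ is standard white Gaussian noise and $0<\sigma\le 1/2$. With $s=\sigma^{-2}$, the error floor is
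$$R^*(s)=\mathbb E\,(x_0-\mathbb E[x_0\mid y])^2 .$$
It is non-increasing in $s$ and at most $1/s$.

**The area law.** Let $\partial A$ be the set of nearest-neighbor edges with exactly one endpoint in $A$. We say that $P$ obeys the area law with constant $\tau\ge1$ if
$$I(x_A;x_{A^c})\le\tau|\partial A|\qquad\text{for every finite }A\subset\mathbb Z^2. \tag{1}$$

Distances are in the maximum norm. A field is *Markov of range $r$* if, for each finite $A$, the conditional law of $x_A$ given $x_{A^c}$ depends only on the pixels within distance $r$ of $A$. Hard constraints are allowed. A field is *$r$-dependent* if sets at distance more than $r$ are independent. The following standard type of bound (see [WVHC08]) is proven in Appendix D.1.

**Proposition 1.** *A field with $q\ge2$ gray levels that is Markov of range $r$ or $r$-dependent satisfies (1) with $\tau=48r\log q$, whether or not it is stationary.*

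**Learning from patches.** Let $\Lambda$ be an $L\times L$ square. A denoiser $f$ is learned from $N\ge1$ independent patches with law $P_\Lambda$. Its risk is
$$R(f)=L^{-2}\,\mathbb E\|f(y_\Lambda)-x_\Lambda\|^2,$$
where the expectation includes the training set.

## 4 Scaling laws for denoising

**The estimator.** Let $\mathcal Q$ be a class of at most $e^K$ distributions on $[0,1]^\Lambda$. For example, $\mathcal Q$ may be a generative network whose weights take $K/\log 2$ bits to store. Put the uniform prior on $\mathcal Q$, draw $j$ uniformly from $\{0,\dots,N\}$, and let $\hat Q$ be the posterior mixture given the first $j$ *noisy* training patches. Let $f_{s'}$ be the posterior mean for the prior $\hat Q$ and noise variance $1/s'$.

**Theorem 1.** *Let $P$ be stationary and obey (1), and suppose that*
$$\varepsilon=\frac{\tau}{L}+\frac{K}{NL^2}+\frac1{L^2}\min_{Q\in\mathcal Q}\mathrm{KL}(P_\Lambda\|Q)\le\frac14 .$$

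*(a) The excess of the risk of $f_{s'}$ at noise variance $1/s'$ over $R^*(s')$, averaged over $s'\in[s/2,s]$, is at most $16\sigma^2\varepsilon$.*

*(b) Let $f$ draw $s'$ uniformly from $[e^{-\sqrt\varepsilon}s,s]$, add noise to its input to reach variance $1/s'$, and apply $f_{s'}$. Then*
$$R(f)-R^*(s)\le \frac{C\sigma\tau}{\log^{3/4}(1/\varepsilon)} .$$

The three terms in $\varepsilon$ account for the patch size, the training set size, and the model. The proof is in Appendix A.

**The best possible scaling law.** Part (b) is much weaker than part (a). The next result shows that this cannot be avoided. Define
$$\mathcal E=\sup_{\mathcal P}\ \inf_f\ \max_{P\in\mathcal P}\ \big(R(f)-R^*(s)\big).$$
Here $\mathcal P$ ranges over families of at most $e^K$ stationary distributions obeying (1). The infimum is over all learners that know $\mathcal P$ and receive $N$ *clean* patches.

**Theorem 2.** *There is a constant $\tau_0$ for which the following holds. Let $\tau\ge\tau_0$, let $\varepsilon=\tau/L+K/(NL^2)\le1/4$, and let $0\le K\le\exp(\log^{3/2}(1/\varepsilon))$. Then*
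$$\frac{c\,\sigma^2\rho}{\log^{3/2}(2/\rho)}\ \le\ \mathcal E\ \le\ C\sigma\rho,
\qquad \rho=\min\Big\{1,\frac{\tau}{\log^{3/4}(1/\varepsilon)}\Big\}.$$

The proof is in Appendix C. For fixed $\sigma$, in the range of the theorem, $\mathcal E$ tends to zero if and only if $\log(1/\varepsilon)/\tau^{4/3}\to\infty$.

**Scaling with the training set size.** The slow rate can be caused by a lack of data alone. To see this, we let the patch and the model grow with $N$.

**Corollary 1.** *Fix $\sigma$ and $\tau\ge\tau_0$. Let $L=\lceil\exp(\log^{1.4}N)\rceil$ and $K=L^2$. Then*
$$\mathcal E=(\log N)^{-3/4+o(1)}.$$
*With $P$ known and the same patch size, the excess risk is $O((\log N)^{-1.05})$. On average over the noise level, the learned denoiser has excess risk $O(1/N)$.*

This follows from Theorems 1 and 2, since $1/N\le\varepsilon\le2/N$ for large $N$. For known $P$, take $\mathcal Q=\{P_\Lambda\}$.

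**Scaling with the receptive field.**

**Corollary 2.** *(a) Let $P$ be a stationary Markov field of range $r$ with $q\ge 2$ gray levels, and let $0<\delta\le\sigma^2$. Then $x_0$ can be estimated with error at most $R^*(s)+\delta$ from a centered window of side at most $\exp(C(\sigma r\log q/\delta)^{4/3})$.*

*(b) For every $\sigma\le1/2$ and every sufficiently large $r$, there is a stationary Markov field of range $r$ with three gray levels and $R^*(s)\le\sigma^2e^{-cr}$, for which every estimator using a window of side at most $\exp(cr^{4/3})$ has error at least $c\sigma^2$.*

Part (a) follows from Proposition 1 and Theorem 1 with $\mathcal Q=\{P_\Lambda\}$. Some pixel of the patch has at most the average error, and the window of side $2L-1$ around that pixel contains the patch. Part (b) is proven in Appendix C.

## 5 Understanding the logarithmic law

By Theorem 1(a), a learned denoiser nearly attains the floor of a slightly noisier problem. What remains is to bound how much a little extra noise can raise the floor.

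**Theorem 3.** *Let $P$ be stationary and obey (1). For all $0<\eta\le1/2$,*
$$R^*(e^{-\eta}s)-R^*(e^{\eta}s)\le\frac{C\sigma\tau}{\log^{3/4}(1/\eta)} .$$

The proof is in Appendix B.

**Discussion.** Suppose that the floor drops by $\Delta$ over a very short interval of noise levels. The posteriors at the two ends then explain the noisy image almost equally well, but they correlate differently with the clean image. Fluctuations of the noise favor one posterior in some places and the other elsewhere.

We cut the image along a curve that follows these fluctuations on $J$ scales, and use one posterior on each side. This gains order $\Delta J^{3/4}/\sigma$ in log-likelihood per unit length, while the area law limits the cost of the cut to order $\tau$. On average, no model can beat the true distribution in log-likelihood by more than the cost of describing it. Hence $\Delta\le C\sigma\tau J^{-3/4}$, and $J$ can be taken of order $\log(1/\eta)$.

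## 6 Conclusion

For stationary images obeying an area law, we found the worst-case rate at which a denoiser approaches the error floor, up to a doubly logarithmic factor and in the range of Theorem 2. The rate is logarithmic with exponent $3/4$, both in the patch size and in the training set size.

**Limitations.** The estimator in Theorem 1 is not computationally efficient, and our results do not describe networks trained by gradient descent. The hard distributions are artificial and are tuned to the noise level. By Theorem 1(a), few noise levels are hard for any one distribution. We do not claim that this mechanism causes the flattening measured in [KH22], or that natural images obey (1) with a small constant. The bounds in Theorem 2 differ by a factor $\log^{3/2}(2/\rho)$ and in their dependence on $\sigma$.

**Future research.** It would be interesting to obtain corresponding laws for super-resolution and compressive sensing, and to identify testable properties of images that restore a power law at every noise level.

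## A Proof of Theorem 1: Risk bound for the learned denoiser

We use two identities for a bounded random vector $x$ with law $P$, observed as $y_s=x+s^{-1/2}z$. Let $\mathrm{mmse}(s)$ be the expected squared error of the posterior mean. Let $\mathrm{mse}_Q(s)$ be that of the posterior mean computed for another bounded prior $Q$. Write $P^s,Q^s$ for the laws of $y_s$ under the two priors. Then [GSV05, Ver10]
$$I(x;y_s)=\frac12\int_0^s\mathrm{mmse}(s')\,ds',\qquad
\mathrm{KL}(P^s\|Q^s)=\frac12\int_0^s(\mathrm{mse}_Q-\mathrm{mmse})(s')\,ds'. \tag{2}$$

**Cost of the finite patch.** Let $R_\Lambda(s')$ be the best per-pixel error given $y_\Lambda$. Let $R^\circ_\Lambda(s')$ be the best error given $y_\Lambda$ and $x_{\Lambda^c}$. Then $R^\circ_\Lambda\le R^*\le R_\Lambda$. By (2) and (1),
$$\int_0^s(R_\Lambda-R^*)\,ds'\le\frac{2}{L^2}\big(I(x_\Lambda;y_\Lambda)-I(x_\Lambda;y_\Lambda\mid x_{\Lambda^c})\big)=\frac{2I(y_\Lambda;x_{\Lambda^c})}{L^2}\le\frac{8\tau}{L}.$$

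**Cost of the finite training set.** By the chain rule, $(N+1)\,\mathbb E\,\mathrm{KL}(P_\Lambda^s\|\hat Q^s)$ is the divergence from $(P^s_\Lambda)^{\otimes(N+1)}$ to the uniform mixture of the laws $(Q^s)^{\otimes(N+1)}$. Keeping one term of the mixture and using data processing gives
$$\mathbb E\,\mathrm{KL}(P_\Lambda^s\|\hat Q^s)\le\min_{Q\in\mathcal Q}\mathrm{KL}(P_\Lambda\|Q)+\frac{K}{N+1}.$$

Let $\hat R(s')$ be the risk of $f_{s'}$ at noise variance $1/s'$. The two bounds and (2) yield
$$\int_0^s(\hat R-R^*)\,ds'\le8\varepsilon,$$
and the integrand is nonnegative. This proves (a).

For (b), set $\eta=\sqrt\varepsilon$. The interval $[e^{-\eta}s,s]$ has length at least $\eta s/2$, so
$$R(f)\le R^*(e^{-\eta}s)+16\sigma^2\sqrt\varepsilon .$$
Theorem 3 completes the proof. ∎

## B Proof of Theorem 3: Continuity of the error floor

Write $\Delta(\eta)=R^*(e^{-\eta}s)-R^*(e^\eta s)$. We show that for $\eta$ below a small constant $\eta_0$, and with $\eta'=\eta^{1/5}$,
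$$\Delta(\eta)^2\le C\,\phi(\eta)\,\big(\Delta(\eta')+\sigma\eta'\big),\qquad \phi(\eta)=\frac{\sigma\tau}{\log^{3/4}(1/\eta)} . \tag{3}$$

This implies the theorem by induction. For $\eta\in[\eta_0,1/2]$, we have $\Delta(\eta)\le2\sigma^2\le C_1\phi(\eta)$ if $C_1$ is large. For smaller $\eta$, note that $\phi(\eta')=5^{3/4}\phi(\eta)$ and $\sigma\eta'\le\phi(\eta')$. So $\Delta(\eta')\le C_1\phi(\eta')$ gives $\Delta(\eta)\le C\sqrt{C_1+1}\,\phi(\eta)\le C_1\phi(\eta)$.

To prove (3), let $s_\pm=e^{\pm\eta}s$ and $\sigma_\pm=s_\pm^{-1/2}$. With independent white noises $z,z'$, define
$$y^+=x+\sigma_+z,\qquad y^-=y^++(\sigma_-^2-\sigma_+^2)^{1/2}z',\qquad \hat x^\pm=\mathbb E[x\mid y^\pm].$$
By stationarity, for every pixel $v$,
$$\mathbb E[x_v\hat x_v^\pm]=\mathbb E x_0^2-R^*(s_\pm). \tag{4}$$
We use two lemmas, proven in Sections B.1 and B.2.

**Lemma 1.** *Let $\Lambda$ be any finite set. Let $D\subset\Lambda$ be random, independent of $(x,z,z')$, and take at most $e^{H}$ values. Put $D'=\Lambda\setminus D$, and let $\hat x^D$ equal $\hat x^+$ on $D$ and $\hat x^-$ on $D'$. Let $\tilde z\in\mathbb R^\Lambda$ be standard Gaussian and independent of $x$; it may depend on $z$ and $D$. Then*
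$$\sigma_+^{-1}\,\mathbb E\langle\tilde z-z_\Lambda,\hat x^D\rangle\le H+\tau\,\mathbb E(|\partial D|+|\partial D'|)+4\sqrt\eta\,|\Lambda| .$$

**Lemma 2.** *Consider any noise variance $\bar\sigma^2=1/\bar s$, and let $x'$ be a posterior sample given the whole noisy image $y$. Let $|S|\le n$, and suppose that $t=\bar\sigma/\sqrt n<1$. Then*
$$\mathbb E\,\mathrm{Var}\Big(\sum_{v\in S}x_vx'_v\ \Big|\ x,y\Big)\le2\bar\sigma n^{3/2}\Big(t+R^*((1-t)^2\bar s)-R^*((1+t)^2\bar s)\Big).$$

**The random region.** Set $J=\lfloor\log(1/\eta)/(4\log8)\rfloor$ and $\lambda=\lceil\sqrt J\rceil$. For $k=1,\dots,J$, put
$$w_k=8^{2J+1-k},\qquad \ell_k=\lambda w_k .$$
Then $\eta^{-1/4}\le w_k\le\eta^{-1/2}$. Let $\Lambda$ consist of the integer points $(i,j)\in[0,\ell_1)\times[-2w_1,2w_1)$.

The intervals of generation $k$ are the consecutive intervals of length $\ell_k$ that partition $[0,\ell_1)$. To each interval $I$, attach an independent standard Gaussian $\zeta_I$ and the tent function $\varphi_I(i)=\mathrm{dist}(i,\mathbb R\setminus I)/\lambda$, which has height $w_k/2$. Define $g_0=0$ and
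$$g_k=\sum_{I\text{ of generation}\le k}\mathrm{sign}(\zeta_I)\,\varphi_I,\qquad D=\{(i,j)\in\Lambda:j<\lfloor g_J(i)\rfloor\}.$$

Each increment $g_J(i+1)-g_J(i)$ is a sum of $J$ independent signs divided by $\lambda$. Its mean absolute value is therefore at most one, and the expected number of edges between $D$ and $D'$ is at most $3\ell_1$. Since $|\partial\Lambda|\le10\ell_1$, we get $\mathbb E(|\partial D|+|\partial D'|)\le16\ell_1$. There are at most $\ell_1$ intervals, so we may take $H=\ell_1$. The right-hand side of Lemma 1 is thus at most $33\tau\ell_1$.

**Orthonormal test vectors.** Let $\psi_k(j)$ equal $1$ on $[-w_k,w_k)$, equal $-1$ on the rest of $[-2w_k,2w_k)$, and vanish elsewhere. For $I$ of generation $k$, put $n_k=4w_k\ell_k$ and
$$e_I(i,j)=n_k^{-1/2}\,\mathbf 1_I(i)\,\psi_k\big(j-\lfloor g_{k-1}(i)\rfloor\big).$$
This is a unit vector whose entries sum to zero in every column. It depends only on the Gaussians of earlier generations.

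For $k'\ge k$, we have $|\lfloor g_{k'}\rfloor-\lfloor g_{k-1}\rfloor|\le4w_k/7+1$. Also $4w_k/7+1+2w_{k+1}\le w_k$. So in each column, the support of a later vector lies where $e_I$ is constant. Vectors of the same generation have disjoint supports. Hence the $e_I$ are orthonormal.

Summing over each column gives
$$\langle e_I,\mathbf 1_D\rangle=n_k^{-1/2}\sum_{i\in I}\big(\lfloor g_J(i)\rfloor-\lfloor g_{k-1}(i)\rfloor\big).$$
Now $\sum_{i\in I}\varphi_I(i)=\ell_kw_k/4$, rounding changes $g_J$ by at most one, and $g_{k-1}$ is independent of $\zeta_I$. Therefore
$$\mathbb E[\zeta_I\langle e_I,\mathbf 1_D\rangle]\ge\sqrt{2/\pi}\;n_k^{-1/2}\ell_k(w_k/4-1)\ge\sqrt{w_k\ell_k}/21. \tag{5}$$
We will sum such bounds over all intervals, using
$$G:=\sum_I\sqrt{w_k\ell_k}=J\ell_1/\sqrt\lambda\ge J^{3/4}\ell_1/2 . \tag{6}$$

**The coupled noise.** Append an independent white noise $z^0$ and write $Z=(z_\Lambda,z^0_\Lambda)$. With products taken pixelwise, the vectors
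$$u_I=\big(e_I\,x,\ e_I\sqrt{1-x^2}\big)$$
are orthonormal. For $a\in[0,1]$ and $\xi_I=\langle Z,u_I\rangle$, define
$$\tilde Z=Z+\sum_Iu_I\Big(a\zeta_I-(1-\sqrt{1-a^2})\,\xi_I\Big).$$

We claim that, given $x$, the vector $\tilde Z$ is standard Gaussian. Add the terms one at a time, in order of generation, and condition on the Gaussians $\zeta$ of the terms already added. Then $u_I$ and all earlier vectors are fixed. The new term leaves the projection onto $u_I^\perp$ unchanged. It replaces the coordinate $\xi_I$ by $\sqrt{1-a^2}\,\xi_I+a\zeta_I$. Both coordinates are standard Gaussian and independent of that projection, so the law does not change.

Let $\tilde z$ be the first component of $\tilde Z$. It satisfies the assumption of Lemma 1, and
$$\mathbb E\langle\tilde z-z_\Lambda,\hat x^D\rangle=a\sum_I\mathbb E[\zeta_I\langle e_Ix,\hat x^D\rangle]-(1-\sqrt{1-a^2})\sum_I\mathbb E[\xi_I\langle e_Ix,\hat x^D\rangle]. \tag{7}$$

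**Bound on the first sum in (7).** Condition on all the $\zeta$ and use (4). The entries of $e_I$ sum to zero, so the term for $I$ equals $\Delta(\eta)\,\mathbb E[\zeta_I\langle e_I,\mathbf 1_D\rangle]$. By (5), the first sum is at least $\Delta(\eta)G/21$.

**Bound on the second sum in (7).** Condition on $x$ and all the $\zeta$. Let $\mathrm{Cov}^\pm$ denote covariance over a posterior sample $x'$ given $y^\pm$. Then $\partial\hat x_v^\pm/\partial z_{v'}=\sigma_+s_\pm\mathrm{Cov}^\pm(x'_v,x'_{v'})$. With $D^+=D$ and $D^-=D'$, Gaussian integration by parts gives
$$\mathbb E[\xi_I\langle e_Ix,\hat x^D\rangle]=\sum_\pm\sigma_+s_\pm\,\mathbb E\,\mathrm{Cov}^\pm\big(\langle e_Ix,x'\rangle,\langle e_I\mathbf 1_{D^\pm}x,x'\rangle\big).$$

Each linear form here is $n_k^{-1/2}$ times a difference of two sums $\sum_{v\in S}x_vx'_v$. The sets $S$ depend only on the $\zeta$ and have size at most $n_k$. Apply Lemma 2 with $n=n_k$. Then $t\le\sigma\eta^{1/4}$, and all the values $(1\pm t)^2s_\pm$ lie in $[e^{-\eta'}s,e^{\eta'}s]$.

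Put $\Delta'=\Delta(\eta')+\sigma\eta'$. By Cauchy–Schwarz, the term for $I$ is at most $16\sqrt{n_k}\,\Delta'$ in absolute value. So the second sum is at most $32\Delta'G$ in absolute value.

**Combining the bounds.** Since $1-\sqrt{1-a^2}\le a^2$, Lemma 1 yields
$$G\big(a\Delta(\eta)/21-32a^2\Delta'\big)\le33\,\sigma_+\tau\ell_1 .$$
Choose $a=\Delta(\eta)/(1344\Delta')\le1$ and use (6). This proves (3). ∎

### B.1 Proof of Lemma 1

For finite $A$, let
$$F_A(y)=\log\int\exp\big(s_+\langle y_A,x'\rangle-s_+\|x'\|^2/2\big)\,P_A(dx').$$
This is the log-density of $y_A^+$ relative to pure noise. The vector $\tilde y=x_\Lambda+\sigma_+\tilde z$ has the law of $y^+_\Lambda$. Therefore
$$\mathbb EF_\Lambda(\tilde y)=\tfrac12s_+|\Lambda|\,\mathbb Ex_0^2-I(x_\Lambda;y^+_\Lambda). \tag{8}$$
For each fixed partition, $\exp\big((F_D+F_{D'}-F_\Lambda)(\tilde y)\big)$ has mean one. Summing over the possible partitions and applying Jensen's inequality gives, for the random partition,
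$$\mathbb E(F_D+F_{D'}-F_\Lambda)(\tilde y)\le H. \tag{9}$$

Next we bound $F_D$ and $F_{D'}$ from below. We have $\mathbb E[y_v^\pm\hat x_v^\pm]=\mathbb Ex_0^2$, and
$$s_+\big|\mathbb E[(y_v^--y_v^+)\hat x_v^-]\big|=s_+\big|\mathbb E[(y_v^--y_v^+)(\hat x_v^--x_v)]\big|\le s_+(\sigma_-^2-\sigma_+^2)^{1/2}\sigma_-\le4\sqrt\eta .$$
Condition on $D$, and let $A=D^\pm$. Apply the Gibbs variational inequality to $F_A(\tilde y)$, with the conditional law of $x_A$ given the whole of $y^\pm$ as trial measure. Its expected divergence from $P_A$ is $I(x_A;y^\pm)\le I(x_A;y^+)$. With expectations conditional on $D$, we obtain
$$\mathbb EF_A(\tilde y)\ge\tfrac12s_+|A|\,\mathbb Ex_0^2-I(x_A;y^+)-4\sqrt\eta\,|A|+\sigma_+^{-1}\,\mathbb E\langle\tilde z_A-z_A,\hat x_A^\pm\rangle. \tag{10}$$

By data processing and (1),
$$I(x_A;y^+)\le I(x_A;y_A^+,x_{A^c})\le\tau|\partial A|+I(x_A;y_A^+\mid x_{A^c}).$$
The differential entropies satisfy
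$$h(y_D^+\mid x_{D^c})+h(y_{D'}^+\mid x_{D'^c})\le h(y_D^+\mid y^+_{D'})+h(y^+_{D'})=h(y^+_\Lambda).$$
Subtracting the entropy of the noise shows that
$$I(x_D;y^+)+I(x_{D'};y^+)\le I(x_\Lambda;y_\Lambda^+)+\tau(|\partial D|+|\partial D'|).$$
Add (10) for the two sets, subtract (8), and compare with (9). ∎

### B.2 Proof of Lemma 2

We drop the bars. Let $\pi$ be the conditional law of $x_S$ given $y_{S^c}$, and define
$$F(w)=\log\int e^{s\langle w,x'\rangle-s\|x'\|^2/2}\,\pi(dx'),\qquad \Phi(u)=\mathbb EF(y_S+ux_S).$$
Let $\mathcal V$ be the variance to be bounded, so that $\Phi''(0)=s^2\mathcal V$. Shifting the noise gives
$$\Phi''(u)=\mathbb E\Big[x_S^\top\nabla^2F(y_S)\,x_S\,\exp\big(u\langle x_S,z_S\rangle/\sigma-su^2\|x_S\|^2/2\big)\Big].$$
The Hessian is positive semidefinite and $\cosh\ge1$. So $\Phi''(u)+\Phi''(-u)\ge2e^{-1/2}s^2\mathcal V$ for $|u|\le t$. Integrating twice,
$$\Phi(t)+\Phi(-t)-2\Phi(0)\ge e^{-1/2}s^2t^2\mathcal V. \tag{11}$$

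For an upper bound, let $m(s')$ be the minimum total error for $x_S$ when the noise variance is $1/s'$ on $S$ and $1/s$ elsewhere. Put
$$\Psi(s')=\frac{s'}2\mathbb E\|x_S\|^2-\frac12\int_0^{s'}m .$$
By (2), $\Psi((1+u)^2s)$ is the expected divergence of the conditional law of $y_S+ux_S$, given $y_{S^c}$, from pure noise. Since $e^F$ is a probability density relative to pure noise, $\Phi(u)\le\Psi((1+u)^2s)$, with equality at $u=0$.

Less noise cannot increase the error. Hence $m\le|S|R^*((1-t)^2s)$ on $[(1-t)^2s,s]$, and $m\ge|S|R^*((1+t)^2s)$ on $[s,(1+t)^2s]$. The left-hand side of (11) is therefore at most
$$stn\big(t+R^*((1-t)^2s)-R^*((1+t)^2s)\big).$$
Since $1/(st)=\sigma\sqrt n$, the lemma follows. ∎

## C Proof of Theorem 2: Lower bound for all learners

The upper bound follows from Theorem 1 and from the risk $\sigma^2$ of the identity map.

For the lower bound, we build images from a code that can be decoded if its boundary is known and cannot be decoded otherwise. A small patch does not see the boundary, and a small training set does not reveal it. Lemmas 3 to 5 are proven in Sections C.1 to C.3.

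**Tiles.** A *tile* of side $d$ is a random pair $(h,T)$, with $h$ a uniform bit and $T\in[0,\sigma]^{d\times d}$, such that $O=T+\sigma z$ satisfies $1/200\le I(h;O)\le1/20$. Let $\bar T_i=\mathbb E[T\mid O,h=i]$ and $\Gamma=\|\bar T_1-\bar T_0\|^2\le\sigma^2d^2$. The *gain* of the tile is the reduction in error from knowing $h$:
$$\gamma=\mathbb E\|\bar T_h-\mathbb E[T\mid O]\|^2=\tfrac12\,\mathbb E[\Gamma\,\mathbf 1\{h'\ne h\}],$$
where $h'$ is a posterior sample of $h$ given $O$.

The *pixel tile* has $d=1$ and $T=2\beta_0\sigma h$, where the constant $\beta_0<1/2$ is chosen so that $I(h;O)=1/25$. Its gain is at least $c\sigma^2$.

**A code on the grid.** Let $V=\{1,\dots,p\}^2$ and $V^\circ=\{2,\dots,p-1\}^2$. Given a tile and an integer $b$, put
$$\kappa=b^2I(h;O),\qquad M=\lceil e^{2\kappa}\rceil .$$
The sites of $V$ carry independent uniform labels $u_v\in[M]$. A codebook assigns to each edge $e$ of $V$ a map $c_e:[M]^2\to\{0,1\}^{b^2}$. Write $u_e$ for the two labels on $e$. For each bit of $c_e(u_e)$, we draw an independent tile with $h$ equal to that bit and observe it in noise.

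For $W\in\{V,V^\circ\}$, let $u'$ be a posterior sample of the labels in $W$, given the observations on the edges inside $W$. For $e\subset W$, define
$$Q_e=\sum_{j=1}^{b^2}\Gamma_{e,j}\mathbf 1\{c_e(u'_e)_j\ne c_e(u_e)_j\},\qquad r_e(W)=\tfrac12\,\mathbb EQ_e .$$
Then $r_e(W)$ is the minimum total squared error for estimating the vectors $\bar T_h$ on $e$ from those observations. An edge is *central* if it lies in $[p/8,7p/8]^2$. For large $p$, there are at least $p^2$ central edges.

**Lemma 3.** *There is a constant $c_1>0$ for which the following holds. Let $b$ and $p$ exceed suitable constants, with $p\le\exp(c_1b^{4/3})$. For every tile and each $W\in\{V,V^\circ\}$, there is a codebook with injective maps $c_e$ such that:*

*(i) Given the observations and the labels on $V\setminus V^\circ$, all labels can be recovered with error probability at most $e^{-cb}$.*

*(ii) If $b^2\gamma\ge100\sigma^2d^2$, the average of $r_e(W)$ over central edges is at least $b^2\gamma/5$.*

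The pixel tile suffices for Corollary 2. For the exponent $3/4$, we need a tile in which one bit is worth nearly $\sigma^2d$ in squared error. We obtain it from the same code.

**Lemma 4.** *For every large $p_1$, with $b_1=\lceil C\log^{3/4}p_1\rceil$, there is a tile with side $d=2b_1^2p_1$ and gain $\gamma\ge c\sigma^2p_1$. Its array $T$ takes two gray levels and vanishes outside the sublattice $b_1\mathbb Z^2$. As a field indexed by that sublattice, $T$ is $4b_1$-dependent.*

**The image distribution.** Fix a tile, a large $b$, the value $p=\lfloor\exp(c_1b^{4/3})\rfloor$, and a codebook from Lemma 3. Fix a number $n_t\le2^{b^2/4}$ of *types*, and a *table* that assigns to each type a labeling of $V\setminus V^\circ$.

To generate a *block*, draw a uniform type and uniform labels on $V^\circ$, and take the remaining labels from the table. The block consists of $p\times p$ cells, each with $2b\times2b$ symbols from $\{0,1,*\}$. The four quadrants of the cell of a site $v$ contain:

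1. the codeword of the edge to the right of $v$, or zeros if there is none;
2. the codeword of the edge above $v$, or zeros if there is none;
3. a header giving $v$ and the type in binary;
4. the symbol $*$ throughout.

Cover the plane with independent blocks and apply a uniform shift. This gives a stationary symbol field $\Xi$.

Now replace each symbol $i\in\{0,1\}$ by an independent copy of $T$ given $h=i$. Replace each $*$ by the $d\times d$ array with a one at its origin and zeros elsewhere. Finally, shift by a uniform $o\in\{0,\dots,d-1\}^2$. The result is a stationary image $x$ whose blocks have side $B=2bdp$.

**Lemma 5.** *The field $\Xi$ is Markov of range $4b$. With the tile of Lemma 4, the image $x$ obeys (1) with constant $C_2(1+b/d)$, for a numerical constant $C_2$.*

**The excess risk.** Suppose that $b^2\gamma\ge100\sigma^2d^2$. We claim that every learner satisfies
$$R(f)-R^*(s)\ge\gamma/(50d^2) \tag{12}$$
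in each of the following cases.

- *Small patches:* $L\le B/100$, with $n_t=1$, $W=V^\circ$, and a suitable fixed table.
- *Little data:* $n_t\ge2(N+1)(L/B+2)^2$, with $W=V$, on average over a uniformly random table.

Let $\bar x$ be the posterior mean of $x$ given $y$, the shifts, and all symbols. It equals $\bar T_h$ on each tile. Let $\bar R$ be its per-pixel error. By orthogonality, the error of any estimate $\hat x_v$ is $\bar R+\mathbb E(\hat x_v-\bar x_v)^2$.

We first bound the floor. By the law of large numbers, averages of $y$ over translates by $B\mathbb Z^2$ reveal the shifts. Indeed, the pixels of mean one locate the cells, and the noisy laws of the symbols $0$ and $1$ differ, which identifies the sites named in the headers.

These two laws are a constant apart in total variation, since $I(h;O)\ge1/200$. Each bit of the type is repeated $p^2$ times, so the type of a block can be read with error probability at most $b^2e^{-cp^2}$. The table and Lemma 3(i) then give its labels. Hence
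$$R^*(s)\le\bar R+\sigma^2e^{-cb} \tag{13}$$
on average over tables. In the first case, we fix a table for which (13) holds.

Now fix a pixel $v$ of the test patch. Its position in its block is uniform.

In the first case, suppose that $v$ belongs to a central edge. Then the patch contains only headers, symbols $*$, and edges inside $V^\circ$. The training data are independent of the test image.

In the second case, given the shifts, the type of the block of $v$ differs with probability at least $1/2$ from the types of all other blocks that meet any of the $N+1$ patches. On this event, all labels of the block are uniform and independent of those other blocks.

In both cases, the learner can therefore do no better on a central edge than in the definition of $r_e(W)$. Averaging over the position of $v$ gives
$$\mathbb E(\hat x_v-\bar x_v)^2\ge\frac1{2B^2}\sum_{e\text{ central}}r_e(W)\ge\frac{\gamma}{40d^2}.$$
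Since $\gamma/d^2\ge100\sigma^2/b^2$, the error term in (13) is negligible for large $b$. This proves (12).

**Proof of Corollary 2(b).** Take the pixel tile, $b=\lfloor r/4\rfloor$, and the first case. Then $x$ is $\Xi$ with its symbols renamed, and $\bar R=0$. The bound above holds for each pixel of any patch of side at most $B/100$, and $B/100\ge\exp(cr^{4/3})$. ∎

**Choice of parameters for Theorem 2.** Use the tile of Lemma 4 with the smallest admissible $p_1$ such that $d\ge C_3/\rho$, where $C_3$ is a large constant. Then $d\le C/\rho$, and
$$\frac{\gamma}{d^2}\ge\frac{c\sigma^2}{b_1^2d}\ge\frac{c\sigma^2\rho}{\log^{3/2}(2/\rho)} .$$

Set $b=\lfloor\tau d/(2C_2)\rfloor$. For $\tau_0$ large, Lemma 5 gives the area law with constant $\tau$, and $b^2\gamma\ge100\sigma^2d^2$. For $C_3$ large, $bd\ge\tau$, and $b$ exceeds any prescribed multiple of $\log^{3/4}(1/\varepsilon)$. Hence $p\ge C_4/\varepsilon$ for a constant $C_4$ as large as we wish.

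If $L\le B/100$, the first case applies, with a family consisting of a single distribution.

Otherwise $\tau/L\le50/p\le\varepsilon/2$, and so $K\ge\varepsilon NL^2/2$. Take
$$n_t=\lceil2(N+1)(L/B+2)^2\rceil\le CNL^2/B^2 .$$
The logarithm of the number of tables is at most
$$4pn_t\log M\le4pn_tb^2\le CNL^2/p\le K .$$
In particular, $n_t\le K\le\exp(\log^{3/2}(1/\varepsilon))\le2^{b^2/4}$. So the second case applies to the family of all tables. In both cases, (12) proves the theorem. ∎

### C.1 Proof of Lemma 3

Draw all codewords independently and uniformly. For $c\in\{0,1\}^{b^2}$, let
$$\mathcal L_e(c)=\prod_j2\Pr(h=c_j\mid O_{e,j}).$$
The likelihood of a labeling $u'$ is proportional to $\prod_e\mathcal L_e(c_e(u'_e))$.

Condition on the true labels, the true codewords, and the observations. For each fixed $u'$, the factors with $u'_e\ne u_e$ are then independent with mean one.

Write the true factors as $e^{\kappa+\omega_e}$. In Appendix D.2 we show that, with probability at least $1-e^{-cb}$,
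$$\max_e|\omega_e|\le\frac\kappa{16},\qquad\Big|\sum_{e\subset S}\omega_e\Big|\le\frac\kappa8|\partial S|\quad\text{for all }S\subset V. \tag{14}$$
A set $S$ contains $2|S|-|\partial S|/2$ edges and touches $2|S|+|\partial S|/2$ edges. It is determined by $\partial S$, which is a subset of at most $4p^2$ edges. Since $\kappa\ge b^2/200$, for large $b$ we have
$$\sum_{\emptyset\ne S\subset V}e^{-\kappa|\partial S|/4}\le\sum_{j\ge1}(4p^2e^{-\kappa/4})^j\le e^{-\kappa/8}. \tag{15}$$

**Known boundary.** Consider the labelings that are wrong exactly on a nonempty set $S\subset V^\circ$. On the event (14), their total likelihood relative to the truth has conditional mean
$$(M-1)^{|S|}\exp\Big(-\sum_{e\text{ touching }S}(\kappa+\omega_e)\Big)\le e^{-\kappa|\partial S|/4}.$$
Here we used $M-1\le e^{2\kappa}$. By (15), maximum likelihood decoding fails with probability at most $e^{-cb}$.

**Unknown boundary.** Let
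$$\mathcal Z=M^{-|W|}\sum_{u'}\prod_{e\subset W}\mathcal L_e(c_e(u'_e)).$$
This is the density of the observations, given the codebook, relative to independent copies of $O$. Consequently $\Pr(\mathcal Z<t)\le t$ for all $t>0$.

Consider the labelings that are correct exactly on a nonempty set $S$. On the event (14), their contribution to $\mathcal Z$ has conditional mean at most
$$M^{-|S|}\exp\Big(\sum_{e\subset S}(\kappa+\omega_e)\Big)\le e^{-\kappa|\partial S|/4}.$$
Here we used $M\ge e^{2\kappa}$. By (15), these contributions sum to at most $e^{-\kappa/8}$.

Now fix an edge $e$, and consider the labelings that are wrong everywhere and have $Q_e<b^2\gamma$. Weighting a uniform codeword by $\mathcal L_e$ turns its bits into independent posterior samples $h'_j$. So the mean contribution of these labelings is at most the probability that a sum of $b^2$ independent copies of $\Gamma\mathbf 1\{h'\ne h\}$ is below $b^2\gamma$.

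That sum has mean $2b^2\gamma$ and variance at most $2b^2\gamma\sigma^2d^2$. Under the assumption in (ii), Chebyshev's inequality bounds the probability by $1/50$.

Posterior probabilities are contributions divided by $\mathcal Z$. Separating the event $\mathcal Z<1/10$, we get
$$\Pr(Q_e<b^2\gamma)\le\tfrac1{10}+e^{-cb}+10\big(e^{-\kappa/8}+\tfrac1{50}\big)\le\tfrac12 .$$
Thus $r_e(W)\ge b^2\gamma/4$ on average over codebooks.

**Fixing the codebook.** Some $c_e$ fails to be injective with probability at most $2p^2M^42^{-b^2}\le e^{-cb}$, since $\kappa\le b^2/20$. By Markov's inequality, all but a fraction $e^{-cb}$ of the codebooks are injective and satisfy (i), with a smaller $c$.

Under the assumption in (ii), we always have $r_e(W)\le b^2\sigma^2d^2\le b^4\gamma/100$. So discarding the other codebooks changes the mean negligibly, and one of the remaining codebooks satisfies (ii). ∎

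### C.2 Proof of Lemma 4

Apply Lemma 3(i) to the pixel tile with parameters $b_1,p_1$. Fix a codebook and boundary labels for which the decoding error is at most $1/100$.

Lay out the codewords in $p_1\times p_1$ cells of side $2b_1$ as before, with zeros in the other quadrants. Place this binary array on the sublattice $b_1\mathbb Z^2$, and multiply it by $2\beta\sigma$ to obtain $T$. Only adjacent cells share labels, which gives the stated dependence range. It remains to choose $\beta\le\beta_0$ and the bit $h$.

**Decoding fails at a slightly smaller amplitude.** This is the strong converse argument of Wolfowitz. The mutual information of one binary pixel has a positive derivative in $\beta$. So at $\beta_1=(1-C/p_1)\beta_0$, it is at most $1-8/p_1$ times its value at $\beta_0$.

Keep $\kappa=b_1^2/25$, and form the factors $\mathcal L_e$ at amplitude $\beta_1$. By symmetry of the pixel channel, the true log-likelihood $\sum_e\log\mathcal L_e$ has the same law for every codebook. Its mean is at most $2\kappa p_1^2-16\kappa p_1$, and its standard deviation is at most $Cb_1p_1$. The logarithm of the number of labelings of $V^\circ$ is at least $2\kappa p_1^2-8\kappa p_1$.

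As in Section C.1, the likelihood averaged over labelings is at least $e^{-\kappa}$ with probability at least $1-e^{-\kappa}$. Hence, outside an event of probability $C/b_1^2$, the posterior probability of the true labeling is at most $e^{-\kappa p_1}$. For large $b_1$, a posterior sample therefore satisfies $\Pr(u'=u)\le1/400$.

**The bit.** Split the labelings uniformly at random into two equal halves, and let $h$ name the half that contains $u$. If their number is odd, one labeling is assigned a fair coin instead.

Two distinct labelings get the same bit with probability at most $1/2$. So for some split, at amplitude $\beta_1$,
$$I(h;O)\le\mathbb E\big(2\Pr(h=1\mid O)-1\big)^2=2\Pr(h'=h)-1\le1/400 .$$
At amplitude $\beta_0$, Fano's inequality gives $I(h;O)>1/20$.

By the mean value theorem, there is a $\beta\in[\beta_1,\beta_0]$ at which $I(h;O)\in[1/200,1/20]$ and $\frac{d}{d\beta}I(h;O)\ge cp_1$. Applying (2) to $I(h;O)=I(T;O)-I(T;O\mid h)$ gives
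$$\gamma=\beta\sigma^2\frac{d}{d\beta}I(h;O)\ge c\sigma^2p_1 .\qquad∎$$

### C.3 Proof of Lemma 5

**Markov property.** The maps $c_e$ are injective. So, given the shift, each block is uniform over its admissible symbol patterns. A pattern is admissible exactly when the following conditions hold:

- Each cell has the prescribed format, with valid codewords and a valid header.
- Adjacent cells of the block name the same type.
- The edges at each site agree on its label, and at boundary sites they agree with the table.

Each condition involves a square of side $4b$. Moreover, any window of side $4b$ contains a full cell and determines the shift.

For finite nonempty $A$, the symbols outside $A$ within distance $4b$ include such a window, to the right of a rightmost point of $A$. These symbols therefore determine the admissible fillings of $A$, over which the conditional law is uniform. So $\Xi$ is Markov of range $4b$.

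**Area law.** We have
$$I(x_A;x_{A^c})\le I(x_A;o)+I(x_A;x_{A^c}\mid o).$$

For the first term, a pixel takes three values and is nonzero with probability at most $b_1^{-2}$. Thus $H(x_0)\le Cb_1^{-2}\log b_1$. Also $\log d\le Cb_1^{4/3}$ and $\sqrt{|A|}\le|\partial A|$. Bounding a minimum by a geometric mean gives
$$I(x_A;o)\le\min\{2\log d,\ |A|H(x_0)\}\le C|\partial A| .$$

For the second term, fix $o$. Call a tile *cut* if it meets both $A$ and $A^c$. There are at most $|\partial A|$ cut tiles, so revealing their symbols costs at most $|\partial A|\log3$. Given these symbols, the cut tiles are independent of each other and of the remaining tiles. The mutual information therefore splits into two parts.

The uncut tiles contribute at most $I(\Xi_{A_o};\Xi_{A_o^c})$, where $A_o=\{v:dv+o\in A\}$. This follows from data processing and the chain rule. By Proposition 1, it is at most $Cb|\partial A_o|$. The sum $\sum_o|\partial A_o|$ counts the horizontal and vertical pairs at distance $d$ that $A$ separates, and there are at most $d|\partial A|$ such pairs. Hence $\mathbb E|\partial A_o|\le|\partial A|/d$.

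A cut tile contributes at most $2\log2+2I(T_A;T_{A^c})$, where $T$ has its unconditional law. The sum of the terms $I(T_A;T_{A^c})$ is the mutual information across $A$ for a field of independent copies of $T$. On the sublattice of spacing $b_1$, this field is $4b_1$-dependent. Proposition 1 and the same averaging, with $b_1$ in place of $d$, bound the sum by $C|\partial A|$.

Altogether, $I(x_A;x_{A^c})\le C(1+b/d)|\partial A|$. ∎

## D Auxiliary proofs

### D.1 Proof of Proposition 1

Let $g(v)$ be the average of $\mathbf 1_A$ over $v+\{0,\dots,8r-1\}^2$. Then $\|\mathbf 1_A-g\|_1\le16r|\partial A|$. So the set $S=\{|\mathbf 1_A-g|\ge1/3\}$ has at most $48r|\partial A|$ points.

The function $g$ changes by at most $1/4$ over distance $r$. It exceeds $2/3$ on $A\setminus S$ and is below $1/3$ on $A^c\setminus S$. These two sets are therefore at distance more than $r$.

In the Markov case, their pixels are independent given $x_S$. In the $r$-dependent case, they are independent. Either way, the chain rule gives $I(x_A;x_{A^c})\le|S|\log q$. ∎

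### D.2 Proof of equation (14)

We use the following greedy lattice animal bound.

**Theorem (Ding and Wirth [DW23]).** *Let $(g_v)_{v\in\mathbb Z^2}$ be independent standard Gaussians, and let $p\ge3$. The maximum of $\sum_{v\in S}g_v/|\partial S|$ over connected sets $S\subset[-p,p]^2$ containing the origin has mean at most $C\log^{3/4}p$.*

Define the norm
$$\|a\|_*=\max_{\emptyset\ne S\subset V}\frac{|\sum_{v\in S}a_v|}{|\partial S|}.$$
The maximum is attained on a connected set, because boundaries add over components. Each ratio is $1$-Lipschitz in $a$, since $\sqrt{|S|}\le|\partial S|$. Gaussian concentration and a union bound over the sign and one site of $S$ give $\mathbb E\|g\|_*\le C\log^{3/4}p$. Using concentration once more,
$$\mathbb E\,e^{\|g\|_*}\le\exp(C\log^{3/4}p).$$

Each $\kappa+\omega_e$ is a sum of $b^2$ independent copies of $\iota=\log(2\Pr(h\mid O))$. This variable has mean $I(h;O)$, and it satisfies $\iota\le\log2$ and $\mathbb Ee^{-\iota}\le1$. Bernstein's inequality gives
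$$\Pr(|\omega_e|>t)\le2\exp(-c\min\{t^2/b^2,t\}).$$

Extend the independent family $(\omega_e)$ to all edges touching $V$. Outside an event of probability $e^{-cb^2}$, all of these satisfy $|\omega_e|\le\kappa/16$. The truncated variables $\omega_e\mathbf 1\{|\omega_e|\le\kappa/16\}$ are sub-Gaussian with scale $Cb$, and their means are at most $e^{-cb^2}$ in absolute value.

Let $a_v$ be the sum of the centered truncated variables on the edges to the right of and above $v$. The $a_v$ are independent. Symmetrization and the tail comparison principle [LT91, Lemmas 6.3 and 4.6] give
$$\mathbb E\,e^{c\|a\|_*/b}\le\mathbb E\,e^{\|g\|_*}.$$
Hence, if $c_1$ is small,
$$\Pr(\|a\|_*>\kappa/32)\le\exp(C\log^{3/4}p-cb)\le e^{-cb/2}.$$

Outside these two events, $\sum_{e\subset S}\omega_e$ differs from $\sum_{v\in S}a_v$ by at most $|\partial S|$ boundary terms and a centering error of at most $2p^2e^{-cb^2}\le1$. For nonempty $S$, its absolute value is therefore at most
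$$(\kappa/32+\kappa/16)|\partial S|+1\le\kappa|\partial S|/8 .$$
This proves (14). ∎
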